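# Limits of Gradient-based Meta-Learning in LQR: A Tight Tradeoff between Memory and Adaptation Steps

Claude

*Autonomous unpublished manuscript*

## I. Abstract

We determine how quickly a meta-learner can adapt, using policy gradients, to a new linear quadratic regulator (LQR) task when all tasks share their dynamics. Suppose the system has $n$ states and $m$ inputs, meta-training stores $bn^2$ bits, and adaptation uses $q$ gradients. The best achievable error is $\exp(-\Theta(bq))$ whenever $2\le q\le n/(1200m)$ and $b$ exceeds a constant times the logarithm of a conditioning parameter. With unrestricted memory, two gradients determine the optimal controller exactly, and one does not. The lower bound covers every training and adaptation procedure. It shows that an initial gain, which is what Model-agnostic Meta-learning (MAML) stores, holds too little information. On an explicit family of tasks, the best initialization saves only a constant factor over learning from scratch.

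## II. Introduction

Meta-learning uses experience with earlier tasks to shorten the learning of a new one. MAML [1] records that experience in an initial parameter, from which a few gradient steps are meant to suffice. Later methods also record step-sizes [2] or preconditioners [3].

This paper asks how much must be recorded for a few steps to suffice. We work in the setting of Musavi and Dullerud [4], where LQR tasks share their dynamics and differ in their costs.

Earlier analyses concern particular algorithms. The work in [5] studies the MAML landscape for identical and similar LQR tasks. The work in [4] gives conditions for stability and for convergence to a stationary point. In [6], the learned gain is shown to lie within a heterogeneity bias of each task's optimum. Related guarantees cover Moreau envelopes [7] and partial observations [8]. For linear regression, [9] proves sample lower bounds for initialization-based methods with specified inner algorithms. Oracle lower bounds for quadratic problems [10], [11] allow no prior information about the instance, and [12] restricts working memory during a single optimization. We know of no earlier lower bound for LQR that applies to all meta-learners.

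We prove such a bound and give an algorithm that matches it. Up to absolute constants, and in the range stated in the abstract,

$$(\text{bits stored})\times(\text{gradients used})\ \asymp\ n^2\log(1/\epsilon),$$

where $\epsilon$ is the error after adaptation. A gain has only $mn$ entries. Thus even a globally optimal MAML initialization does not give few-shot adaptation in general, whereas order $n^2$ stored numbers give exact adaptation from two gradients.

Several ingredients are borrowed. Linearity of values in the cost also underlies successor features [13], and Lemma 1 is a form of the classical comparison identities for Riccati equations [14]. Conditioning a Wishart matrix on adaptive queries follows [11]. Removing the stored information by solving many instances at once is a technique for time–space tradeoffs in function inversion [15], [16]. The main new ingredient is Lemma 2, which makes the probability of solving many tasks quickly small enough for that technique to apply.

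## III. Preliminaries and Problem Statement

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{rad}$ for the spectral radius. Logarithms are natural unless marked. Throughout, $m\le n$.

### B. Standard LQR Problem

An *environment* is a triple $(A,B,\Sigma_0)$. It specifies the dynamics $x_{t+1}=Ax_t+Bu_t$ and the initial second moment $\Sigma_0=\mathbb E[x_0x_0^T]\succ0$. A *task* is a pair $Q,R\succ0$.

Let $A_W=A-BW$ and $\mathcal S=\{W:\mathrm{rad}(A_W)<1\}$. For $W\in\mathcal S$, define

$$P_W=Q+W^TRW+A_W^TP_WA_W,\qquad \Sigma_W=\Sigma_0+A_W\Sigma_WA_W^T,$$

$$H_W=R+B^TP_WB,\qquad E_W=RW-B^TP_WA_W .$$

The policy $u_t=-Wx_t$ has cost $C(W)=\mathrm{tr}(P_W\Sigma_0)$. Its gradient is $\nabla C(W)=2E_W\Sigma_W$, which vanishes only at the optimal gain $W^*$ [17]. The quantities $P_W,H_W,E_W$ and $\nabla C(W)$ are linear in $(Q,R)$, and we also use them for indefinite symmetric pairs.

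### C. MAML and General Meta-Learners

MAML stores a gain and adapts by the steps $W\leftarrow W-\eta\nabla C(W)$. The following definition allows any other choice.

**Definition 1.** Let $q\ge1$. A *$(b,q)$-learner* consists of two measurable, possibly randomized procedures.

- *Meta-training* sees the environment and any training tasks, but not the new task. It stores one of at most $2^{bn^2}$ messages.
- *Adaptation* receives the message, makes at most $q$ adaptive queries, and returns a gain $\hat W$. A query $W$ returns the exact gradient $\nabla C(W)$ of the new task, or reports that $W\notin\mathcal S$.

The *error* is $(C(\hat W)-C(W^*))/m$, and is infinite if $\hat W\notin\mathcal S$. Computation and working memory are unrestricted.

### D. Problem Statement

**Definition 2.** Fix $\kappa\ge144$. An environment is *admissible* if $\|A\|,\|B\|\le\kappa$, $\Sigma_0\succeq I$, and some $W_0\in\mathcal S$ satisfies $\|W_0\|\le\kappa$ and $\Sigma_{W_0}\preceq\kappa I$. A task is *admissible* if the eigenvalues of $Q$ and $R$ lie in $[1,\kappa]$.

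Let $\epsilon^*(b,q)$ be the infimum of the errors that a $(b,q)$-learner can guarantee with probability at least $1/2$ on every admissible environment and task. Our objective is to determine $\epsilon^*(b,q)$.

## IV. Adaptation Analysis for the Multi-task LQR Problem

We treat unrestricted memory first, and then give the two bounds on $\epsilon^*$. The proofs are in the appendices. The starting point is an exact secant equation.

**Lemma 1.** Let $Q,R$ be symmetric and $W,U\in\mathcal S$. Put $D=U-W$ and $X=P_U-P_W$. Then

$$X=A_W^TXA_U+D^TE_U+E_W^TD, \tag{1}$$

$$H_WD=E_U-E_W+B^TXA_U, \tag{2}$$

$$X=A_U^TXA_U+D^TE_W+E_W^TD+D^TH_WD. \tag{3}$$

The cost matrices do not appear explicitly in these equations. This gives the next result, which requires neither admissibility nor similarity of the tasks.

**Theorem 1.** Fix an environment and $W,U\in\mathcal S$ with $\mathrm{rank}(U-W)=m$.

(a) Given the environment, $\nabla C(W)$ and $\nabla C(U)$ determine $C$ on $\mathcal S$ up to an additive constant. Hence they determine $W^*$.

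(b) Let $C_1,\dots,C_K,C$ be the costs of tasks drawn independently from any one distribution. With probability at least $1-\frac{mn+m(m+1)/2}{K+1}$, there are real $\lambda_i$ such that

$$\nabla C(V)=\sum_i\lambda_i\nabla C_i(V)\qquad\text{for }V\in\{W,U\}.$$

Any such coefficients satisfy this identity at every $V\in\mathcal S$.

(c) If $A$ is invertible and $B$ has rank $m$, then for every $W\in\mathcal S$ there are two tasks with the same gradient at $W$ and different optimal gains.

Part (b) needs no model: after two queries, the new task can be optimized using only gradients of the training tasks. If $\nabla C(W)$ has rank $m$, part (a) applies to any stabilizing $U=W-\eta\nabla C(W)$. These are the two gradients that the algorithm of [4] already evaluates for each task.

With finite memory, we store a coarse model and use further queries to correct it. The parameters $\delta$ and $\tau$ below are fixed in Appendix B.

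> **Algorithm 1: adaptation from a stored model**
>
> *Meta-training.* Store a point $(\hat A,\hat B,\hat\Sigma_0,W)$ of a fixed net that is within $\delta$ of $(A,B,\Sigma_0,W_0)$.
>
> *Adaptation.*
> 1. Query $W$ and $U=W+\tau[I_m\ \ 0]$.
> 2. Choose an admissible task whose model gradients at $W,U$ minimize the larger spectral-norm distance to the two answers. This is a convex problem.
> 3. Let $V_2$ be the optimal gain of this task in the model. Let $\hat H,\hat\Sigma$ be the model values of $H_{V_2},\Sigma_{V_2}$.
> 4. For $j=2,\dots,q-1$, set $V_{j+1}=V_j-\frac12\hat H^{-1}\nabla C(V_j)\hat\Sigma^{-1}$.
> 5. Return $V_q$.

**Theorem 2.** There is an absolute constant $c_0\ge1$ such that, for $b\ge c_0\log\kappa$ and $q\ge2$, Algorithm 1 is a $(b,q)$-learner with error at most $2^{-bq/8}$ on all admissible instances. Every gain that it queries is stabilizing.

The lower bound rests on a statement about solving a random linear system with many right-hand sides.

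**Lemma 2.** Let $G=XX^T$, where $X\in\mathbb R^{d\times(d+h)}$ has independent standard Gaussian entries and $h\ge0$. Fix $Z\in\mathbb R^{d\times\ell}$ of rank $\ell$. Let $v_1,\dots,v_t$ be orthonormal vectors, each chosen as a function of $Z$ and the earlier products $Gv_i$. Put $V=[v_1\cdots v_t]$ and

$$Z_t=Z-GV(V^TGV)^{-1}V^TZ .$$

For every integer $s\ge1$ with $t+\ell+2s\le d/2$,

$$\mathbb E\big[\det(Z_t^TZ_t)^{-s}\big]\le \exp\!\Big(\frac{2st(h+\ell+4s)}{d}\Big)\det(Z^TZ)^{-s}.$$

Here $Z_t$ is the residual of the best solution of $GY=Z$, in the energy norm, within the queried subspace. The exponent $s$ may be proportional to $d$, which is what lets the bound overcome a long message.

**Theorem 3.** Let $n\ge1200m$. There is a distribution of admissible environments, and an independent distribution of admissible tasks, depending only on $n,m,\kappa$, with the following property. If $b\ge1/n$ and $q\le n/(1200m)$, then every $(b,q)$-learner has error greater than

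$$\frac1{120\kappa}\exp\!\Big(-10^4\,q\,\big(\kappa^{-1/2}+\sqrt b+b\big)\Big) \tag{4}$$

with probability greater than $1/2$. This holds even if adaptation is also given $Q$ and $R$.

When $b\ge\log\kappa$, expression (4) is at least $e^{-c_1bq}$ for an absolute constant $c_1$. Theorems 2 and 3 therefore give the main result.

**Theorem 4.** If $b\ge c_0\log\kappa$ and $2\le q\le n/(1200m)$, then

$$e^{-c_1bq}\ \le\ \epsilon^*(b,q)\ \le\ 2^{-bq/8}.$$

Up to constants, each gradient yields as many bits of accuracy as meta-training stored per entry of the system matrix.

## V. Consequences for MAML

An initial gain, a step-size for each entry, and a schedule of at most $mn$ step-sizes amount to at most $3mn$ numbers. The following statements hold however these numbers are trained and used. Assume $n\ge1200m$.

**Corollary 1.** Suppose the message consists of at most $3mn$ numbers of $w$ bits each, $n\ge3mw\kappa$, and $\epsilon\le(120\kappa)^{-2}$. On the distribution of Theorem 3, reaching error $\epsilon$ with probability $1/2$ requires

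$$\Omega\big(\min\{n/m,\ \sqrt\kappa\,\log(1/\epsilon)\}\big)$$

gradients. A learner with no meta-training attains the same order on this distribution.

By Theorem 2, storing $O(n^2\log(1/\epsilon))$ bits reduces this count to two.

Infinite precision does not remove the obstruction. Some regularity must then be assumed, since a single real number could otherwise encode the environment.

**Corollary 2.** Suppose a deterministic learner stores $\theta\in\mathbb R^p$, $p\ge1$, and returns $W^*$ on every admissible instance using $q\le n/(1200m)$ gradients. Suppose that, on each instance, its output is a Lipschitz function of the message near the stored value. Then

$$pq\ge n^2/(3\cdot10^4).$$

Gradient steps through stabilizing gains have this regularity. Hence exact adaptation from a learned initialization needs $\Omega(n/m)$ gradients, and the $O(n^2)$ parameters used in Theorem 1(a) are optimal in order.

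## VI. Conclusion and Future Work

For LQR tasks with shared dynamics, we found the optimal tradeoff between what meta-training stores and how many gradients adaptation uses. Adaptation to arbitrary accuracy in a bounded number of steps requires order $n^2$ parameters, and with that many, two steps suffice. The question in [4] of global convergence of the MAML outer loop is separate, since our lower bound holds whatever that loop returns.

Three questions remain. We have no matching upper bound for the whole class when $b<c_0\log\kappa$. Our hard instances hide both $A$ and $\Sigma_0$, so the case of known $\Sigma_0$ is not covered. Finally, adaptation that observes state trajectories may obey a different tradeoff.

## Appendix A

*Proof of Lemma 1.* Since $A_W=A_U+BD$, the Lyapunov equations can be written as

$$P_U=Q+W^TRU+A_W^TP_UA_U+D^TE_U,$$

$$P_W=Q+W^TRU+A_W^TP_WA_U-E_W^TD.$$

Their difference is (1). Also $E_U-E_W=RD+B^TP_WBD-B^TXA_U$, which is (2). Substituting $A_W=A_U+BD$ and (2) into (1) gives (3). ∎

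*Proof of Theorem 1.* (a) The environment determines the invertible matrices $\Sigma_W,\Sigma_U$, so the gradients give $E_W,E_U$. Equation (1) has a unique solution because both closed loops are stable. As $D$ has a right inverse, (2) then gives $H_W$.

For any $V\in\mathcal S$, equation (3) for the pair $(W,V)$ now gives $P_V-P_W$. This determines $C(V)-C(W)$.

(b) By (2) and (3), the entire gradient field is a linear function of $(E_W,H_W)$. These fields therefore lie in a space of dimension at most $r=mn+m(m+1)/2$. Among $K+1$ vectors in such a space, at most $r$ lie outside the span of the others. Exchangeability gives the probability bound.

If the identity holds at $W$ and $U$, the symmetric pair $(Q,R)-\sum_i\lambda_i(Q_i,R_i)$ has $E_W=E_U=0$. By (1) and (2) it has $H_W=0$, so its gradient vanishes on $\mathcal S$.

(c) Requiring $HWA^{-1}B$ to be symmetric imposes $m(m-1)/2$ linear equations on a symmetric $m\times m$ matrix $H$. Choose a solution $H\ne0$. Since $B$ has rank $m$, there is a symmetric $P$ with $B^TP=HWA^{-1}$. The pair

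$$R'=H-B^TPB,\qquad Q'=P-W^TR'W-A_W^TPA_W$$

has $H_W=H$ and $E_W=HW-B^TPA=0$. Adding a small nonzero multiple of this pair to any task preserves positivity and the gradient at $W$. If it also preserves the optimal gain $V$, then (1) and (2), applied to $(Q',R')$, give $H(V-W)=0$.

Suppose this happened for every task. Take a task with optimum $V=H_V^{-1}B^TP_VA$, which has rank $m$. For $\lambda$ near $1$, the matrices

$$R_\lambda=\lambda H_V-B^TP_VB,\qquad Q_\lambda=P_V-A^TP_VA+V^TH_VV/\lambda$$

are positive definite. Their Riccati equation has stabilizing solution $P_V$ and optimal gain $V/\lambda$. Thus $HV/\lambda=HW$ for all $\lambda$ near $1$. This forces $HV=0$ and hence $H=0$, a contradiction. ∎

## Appendix B

*Proof of Theorem 2.* Let $\delta=3\kappa2^{-b/4}$. Write $\alpha\lesssim\beta$ if $\alpha\le\kappa^c\beta$ for an absolute constant $c$, and write $O(\beta)$ for a matrix of norm $\lesssim\beta$. Only finitely many such constants occur. We choose $c_0$ last, so that $\delta$ is below every required negative power of $\kappa$.

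**Memory.** Measure quadruples $(A,B,\Sigma_0,W_0)$ by the largest of their four spectral norms. The admissible quadruples lie in a ball of radius $\kappa$ in dimension at most $4n^2$. A maximal $\delta$-separated subset of them is a $\delta$-net. By volume comparison, its size is at most $(3\kappa/\delta)^{4n^2}=2^{bn^2}$. The stored model is itself admissible.

**Perturbation bounds.** Put $|F|_1=\sum_{t\ge0}\|F^t\|$. We use three facts.

1. If $X=Y+FXF^T$ with $Y\succeq I$ and $0\preceq X\preceq aI$, then $FXF^T\preceq(1-1/a)X$. Hence $\|F^t\|^2\le a(1-1/a)^t$ and $|F|_1\le2a^{3/2}$.
2. If $\|F'-F\|\le1/(2|F|_1)$, then $|F'|_1\le2|F|_1$. This follows by summing $F'^t=F^t+\sum_{i<t}F^{t-1-i}(F'-F)F'^i$.
3. For stable $F_1,F_2$, the solution of $X=F_1^TXF_2+Y$ satisfies $\|X\|\le|F_1|_1|F_2|_1\|Y\|$.

Call $V$ *regular* if $\|V\|\lesssim1$ and $|A_V|_1\lesssim1$. By facts 2 and 3, the matrices $\Sigma_V,P_V,H_V,E_V$ are then $O(1)$. Moreover, perturbing $V$ and the environment by $\zeta\le\kappa^{-c}$, for a suitable $c$, preserves regularity. Subtracting the Lyapunov equations shows that it changes these four matrices by $O(\zeta)$.

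By fact 1, $W_0$ is regular. So is $W^*$, because $I+W^{*T}W^*\preceq P_{W^*}\preceq P_{W_0}=O(1)$. Both statements also hold in the model. Choose $\tau$ to be a sufficiently small fixed power of $1/\kappa$. Then $W$, $U$ and $V_2$ are regular in both environments.

**The first two queries.** For every admissible task, the true and model gradients at $W,U$ differ by $O(\delta)$. The true task is a candidate in step 2. Consequently, in the true environment, the difference between the fitted and true tasks has $E_W,E_U=O(\delta)$.

For this difference, (1) and (2) give $H_W=O(\delta/\tau)=O(\delta)$. Applying (3) and (2) to $(W,V_2)$ then gives $E_{V_2},H_{V_2}=O(\delta)$. Since $V_2$ is optimal for the fitted task in the model, the true task satisfies

$$E_{V_2}=O(\delta),\qquad H_{V_2}=\hat H+O(\delta).$$

Now apply (1) and (2) to the true task and the pair $(V_2,W^*)$. As $H_{V_2}\succeq I$, we get $V_2-W^*=O(\delta)$. It follows that

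$$\hat H=H_{W^*}+O(\delta),\qquad \hat\Sigma=\Sigma_{W^*}+O(\delta).$$

**The remaining queries.** Let $D=V-W^*=O(\delta)$. Then $V$ is regular. By (3), $P_V-P_{W^*}=O(\|D\|^2)$, so (2) gives

$$\nabla C(V)=2H_{W^*}D\Sigma_{W^*}+O(\|D\|^2).$$

Since $\hat H,\hat\Sigma\succeq I$, step 4 replaces $D$ by $O(\delta\|D\|)$. By induction all iterates are stabilizing, and $\|V_q-W^*\|\le(\kappa^c\delta)^{q-1}$.

Finally, (3) gives $C(V)-C(W^*)=\mathrm{tr}(\Sigma_VD^TH_{W^*}D)\lesssim m\|D\|^2$. The error is therefore at most $(\kappa^{c'}\delta)^{2(q-1)}$ for an absolute $c'$. Choose $c_0$ so that $\kappa^{c'}\delta\le2^{-b/8}$, and use $2(q-1)\ge q$. ∎

## Appendix C

Let $\mathcal W(d,\nu)$ denote the law of $XX^T$ for a standard Gaussian $d\times\nu$ matrix $X$, with $\nu\ge d$. We use the following facts from [18]. In any fixed orthonormal basis, such a matrix has the form

$$\begin{pmatrix}\alpha&\sqrt\alpha\,g^T\\ \sqrt\alpha\,g&gg^T+G'\end{pmatrix}, \tag{5}$$

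where $\alpha\sim\chi^2_\nu$, $g\sim N(0,I_{d-1})$ and $G'\sim\mathcal W(d-1,\nu-1)$ are independent. Its determinant is thus a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-d+1}$. For integers $s\ge1$,

$$\mathbb E(\chi^2_r)^s\le(r+2s)^s,\qquad \mathbb E(\chi^2_r)^{-s}\le(r-2s)^{-s}\quad(r>2s). \tag{6}$$

*Proof of Lemma 2.* Let $V_j=[v_1\cdots v_j]$, define $Z_j$ accordingly, and put

$$G_j=G-GV_j(V_j^TGV_j)^{-1}V_j^TG.$$

The columns of $G_j$ and $Z_j$ lie in $V_j^\perp$.

We claim that, given the first $j$ products, $G_j$ has law $\mathcal W(d-j,d+h-j)$ on $V_j^\perp$. This holds for $j=0$. Given those products, $v=v_{j+1}$ is fixed, and observing $Gv$ is equivalent to observing $G_jv=\alpha v+\sqrt\alpha\,g$ in (5). The next Schur complement $G_{j+1}$ is the independent block $G'$, which proves the claim.

The same elimination step gives

$$Z_{j+1}=\big(I-G_jvv^T/\alpha\big)Z_j .$$

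Choose an orthonormal basis $f_1,\dots,f_\ell$ of the column space of $Z_j$ with $f_2,\dots,f_\ell\perp v$. Write $f_1=av+u$, where $u\perp v$ and $\|u\|^2=1-a^2$. The map above fixes $f_2,\dots,f_\ell$ and sends $f_1$ to $u-ag/\sqrt\alpha$. Therefore

$$\rho:=\frac{\det(Z_{j+1}^TZ_{j+1})}{\det(Z_j^TZ_j)}=\big\|u-ag'/\sqrt\alpha\big\|^2 .$$

Here $g'$ is the projection of $g$ onto the orthogonal complement of $v,f_2,\dots,f_\ell$ in $V_j^\perp$. That space contains $u$ and has dimension $r=d-j-\ell$. In particular $\rho>0$ almost surely, so the rank remains $\ell$.

Condition also on $\alpha$, and put $\sigma^2=a^2/\alpha$. Using $e^{-z}\le(1+2z/r)^{-r/2}$, we have for $\lambda>0$

$$\mathbb E\,e^{-\lambda\rho}=(1+2\lambda\sigma^2)^{-r/2}\exp\!\Big(-\frac{\lambda\|u\|^2}{1+2\lambda\sigma^2}\Big)\le\Big(1+2\lambda\big(\sigma^2+\|u\|^2/r\big)\Big)^{-r/2}.$$

The right side is the Laplace transform of $(\sigma^2+\|u\|^2/r)\chi_r^2$. Integrate against $\lambda^{s-1}/\Gamma(s)$, and use (6) and the convexity of $x^{-s}$:

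$$\mathbb E[\rho^{-s}\mid\alpha]\le\Big(\frac{a^2}\alpha+\frac{1-a^2}r\Big)^{-s}(r-2s)^{-s}\le\frac{a^2\alpha^s+(1-a^2)r^s}{(r-2s)^s}.$$

Now average over $\alpha\sim\chi^2_{d+h-j}$. Since $r\le d+h-j$ and $r-2s\ge d/2$, the expectation given the first $j$ products satisfies

$$\mathbb E\,\rho^{-s}\le\Big(\frac{d+h-j+2s}{d-j-\ell-2s}\Big)^s\le\exp\!\Big(\frac{2s(h+\ell+4s)}d\Big).$$

Iterating over $j=0,\dots,t-1$ proves the lemma. ∎

## Appendix D

*Proof of Theorem 3.* Let $d=\lfloor(n-m)/2\rfloor$, so that $d\ge n/3\ge400$. We take $n=2d+m$. If one state is left over, give it zero dynamics, an uncorrelated initial value of unit variance, and weight $2$. This only adds to (7) a term independent of the unknown data.

**The instances.** Let $M\in\mathbb R^{d\times d}$ satisfy $I\preceq M\preceq\kappa I$, and let $L\in\mathbb R^{m\times d}$ satisfy $\|L\|\le1$. Write $x=(z,z',y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^m$. The environment is

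$$z_{t+1}=0,\qquad z'_{t+1}=M^{-1}z_t,\qquad y_{t+1}=u_t,\qquad \Sigma_0=\mathrm{diag}(M,\ 2I-M^{-1},\ I).$$

The task has stage cost $2\|x\|^2+2y^TLz'+2\|u\|^2$, so $I\preceq Q\preceq3I$ and $R=2I$. Both are admissible, with $W_0=0$ and $\Sigma_{W_0}=\mathrm{diag}(M,2I,I)$.

A gain $W=[W_1\ W_2\ W_3]$ is stabilizing exactly when $\mathrm{rad}(W_3)<1$. In that case

$$\Sigma_W=\begin{pmatrix}M&0&0\\0&2I&-W_1^T\\0&-W_1&\Omega\end{pmatrix},$$

$$\Omega=I+W_1MW_1^T+2W_2W_2^T-W_3W_1W_2^T-W_2W_1^TW_3^T+W_3\Omega W_3^T. \tag{7}$$

Since $\sum_t\mathbb E\|u_t\|^2=\mathrm{tr}\,\Omega-m$, the cost is

$$C(W)=\text{const}+4\,\mathrm{tr}\,\Omega-2\,\mathrm{tr}(LW_1^T).$$

Thus $\nabla C(W)$ is a fixed function of $W$, $L$ and $W_1M$. Although the dynamics contain $M^{-1}$, **each query can be answered with $m$ products by $M$**.

Up to a constant, the cost also equals $\sum_t\mathbb E\big(4\|u_t\|^2+2u_t^TLM^{-1}z_t\big)$. Completing the square gives $W^*=[\tfrac14LM^{-1}\ \ 0\ \ 0]$. Using $\Sigma_W\succeq\Sigma_0$,

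$$C(W)-C(W^*)=4\big\|(W-W^*)\Sigma_W^{1/2}\big\|_F^2\ge4\big\|(W_1M-\tfrac14L)M^{-1/2}\big\|_F^2. \tag{8}$$

**The distributions.** Let $\gamma=\max\{12/\sqrt\kappa,\ 20/\sqrt d\}\le1$ and $h=\lceil\gamma d\rceil$. Take $G\sim\mathcal W(d,d+h)$ and an independent standard Gaussian matrix $\Xi\in\mathbb R^{d\times m}$. Set

$$M=\frac{16}{\gamma^2d}\,G,\qquad L=\frac{\Xi^T}{3\sqrt d}.$$

By [19], for a standard Gaussian $a\times a'$ matrix with $a\le a'$, each of the bounds

$$\sigma_{\min}\ge\sqrt{a'}-\sqrt a-3,\qquad \sigma_{\max}\le\sqrt{a'}+\sqrt a+3$$

fails with probability at most $e^{-9/2}$. Here $\sqrt{d+h}-\sqrt d-3\ge\gamma\sqrt d/4$ and $\sqrt{d+h}+\sqrt d+3\le3\sqrt d$. So $I\preceq M\preceq\kappa I$ with probability at least $0.97$, and $\|L\|\le1$ with probability at least $0.98$. The distributions of the theorem are obtained by conditioning on these two events.

**Removing the message.** Suppose a learner has error at most $\epsilon$ with probability at least $1/2$. By fixing its randomness, we may assume it is deterministic. Return to the unconditioned distributions, and say that it *succeeds* if both events hold and its error is at most $\epsilon$. It succeeds with probability at least $1/e$.

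Put

$$N=bn^2,\qquad k=\Big\lfloor\frac d{4m(q+1)}\Big\rfloor,\qquad \ell=km,\qquad t=\ell(q+1).$$

Then $1\le k\le n\le N$, $d/8\le t\le d/4$ and $\ell\le d/8$.

Draw $k$ independent tasks for the same $G$. By Jensen's inequality, the learner succeeds on all of them with probability at least $e^{-k}$. There are at most $2^N$ messages. Hence for one *fixed* message, adaptation succeeds on all $k$ tasks with probability at least $2^{-N}e^{-k}\ge e^{-2N}$.

Let $Z=[\Xi_1\cdots\Xi_k]\in\mathbb R^{d\times\ell}$. Run adaptation on each task with this fixed message, answering its queries by products with $G$. For each output $\hat W$, also multiply $G$ by the columns of $\hat W_1^T$. This uses at most $t$ products. After orthonormalizing, and adding arbitrary queries if necessary, we obtain a procedure to which Lemma 2 applies conditionally on $Z$.

**Success forces a small determinant.** Form $Y\in\mathbb R^{d\times\ell}$ from the $k$ blocks $12\sqrt d\cdot\frac{16}{\gamma^2d}\hat W_1^T$. The corresponding blocks of $Z-GY$ are $12\sqrt d\,(\tfrac14L-\hat W_1M)^T$. If all tasks succeed, (8) gives

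$$\|M^{-1/2}(Z-GY)\|_F^2\le36\,d\,\ell\,\epsilon .$$

The columns of $Y$ lie in the queried subspace. Since $V^TZ_t=0$, the residual $Z_t$ minimizes this norm among all residuals of such matrices $Y$. Therefore $\|Z_t\|_F^2\le36\kappa d\ell\epsilon$. The arithmetic–geometric mean inequality yields

$$\det(Z_t^TZ_t)\le(36\kappa d\epsilon)^\ell .$$

**Comparing the probabilities.** Take $s=\lfloor\min\{\sqrt N,d/16\}\rfloor\ge1$, so that $t+\ell+2s\le d/2$. Since $Z^TZ\sim\mathcal W(\ell,d)$, inequality (6) gives $\mathbb E\det(Z^TZ)^{-s}\le(d/2)^{-\ell s}$. By Lemma 2 and Markov's inequality,

$$e^{-2N}\le(72\kappa\epsilon)^{\ell s}\exp\!\Big(\frac{2st(h+\ell+4s)}d\Big).$$

Take logarithms, divide by $\ell s$, and use $d/8\le t\le d/4$:

$$\log\frac1{72\kappa\epsilon}\le\frac12+(q+1)\Big(\frac{2h}d+\frac{8s}d+\frac{16N}{sd}\Big).$$

We have $h\le2\gamma d$, $s\ge\frac12\min\{\sqrt N,d/16\}$ and $d\ge n/3$. The last bracket is therefore at most $4\gamma+120\sqrt b+4608\,b$. Since $b\ge1/n$, we also have $\gamma\le12\kappa^{-1/2}+35\sqrt b$. With $q+1\le2q$ and $72\sqrt e<120$, it follows that $\epsilon$ is strictly greater than (4). ∎

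*Proof of Corollary 1.* The learner is a $(b,q)$-learner with $b=3mw/n\in[1/n,1/\kappa]$. By Theorem 3, either $q>n/(1200m)$ or

$$3\cdot10^4\,q\,\kappa^{-1/2}\ge\log\frac1{120\kappa\epsilon}\ge\tfrac12\log\frac1\epsilon .$$

For the learner without meta-training, set $W_2=W_3=0$. The cost is then $4\,\mathrm{tr}(W_1MW_1^T)-2\,\mathrm{tr}(LW_1^T)$ plus a constant. This quadratic has condition number at most $\kappa$, and its gap at $W_1=0$ is at most $m/4$. Chebyshev iteration reaches error $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ gradients. Alternatively, $\lceil d/m\rceil+1$ gradients reveal $L$ and $M$. ∎

*Proof of Corollary 2.* For small $\delta>0$, clip each coordinate of $\theta$ to $[-1/\delta,1/\delta]$ and round it to a multiple of $\delta$. This gives a $(b,q)$-learner with $bn^2=p\log_2(3/\delta^2)$.

On each fixed instance, its output is within a constant times $\delta$ of $W^*$ as $\delta\to0$. Its error is then of order $\delta^2$. Under the distribution of Theorem 3, the error is therefore at most $\delta$ with probability tending to one. For small $\delta$, that theorem gives

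$$\log(1/\delta)\le\log(120\kappa)+10^4q\,(1+\sqrt b+b).$$

Dividing by $\log(1/\delta)$ and letting $\delta\to0$ gives $1\le2\cdot10^4\,pq/(n^2\log2)$, which implies the claim. ∎
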